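\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\WLP}{W_{\rm LP}}

\title{What Is Lost Beyond Two Clients?\\ Tight Birkhoff Bounds for Latent Hyperedge Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When hyperedges are split among clients and their identifiers are withheld, a hypergraph statistic is known only up to a set of compatible values. For two clients, Yan, Zhang, Li and Yu showed that linear programs over the Birkhoff polytope give the endpoints of this set, and that the set is a point exactly when a cost matrix is additive. For three clients the endpoints are already NP-hard. We extend both parts of their theorem, in quantitative form, to $K$ clients with $m$ rows each and arbitrary signed costs. The width of the identified set equals the distance of the cost tensor from additivity, up to absolute constants. The linear relaxation overestimates this width by a factor $O(\min\{K,m\})$, and this order is optimal. For large $m$, it locates each endpoint, measured from the mean, within a factor $K-1+o(1)$. The constant $K-1$ is best possible whenever it is a prime power.
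\end{abstract}

\section{Introduction}

In federated hypergraph learning, one group interaction may be recorded by several institutions. A course of treatment, for example, can leave one anonymous record at a clinic, another at a laboratory and a third at a pharmacy. Every way of joining the three tables gives a global hypergraph consistent with the release. An analyst can therefore report only a range of values for a statistic of that hypergraph.

\citet[Theorem~1]{yan} determine this range for two clients. Its endpoints solve two linear programs, and it collapses to a point exactly when the cost of joining two rows is a sum of row and column effects. They also show that exact endpoints are NP-hard for three clients, and they give a multi-client algorithm for costs that separate into bipartite assignments. This leaves a question: \textit{how accurately do additivity and linear programming describe the identified set of a general target when there are many clients?}

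We show that additivity loses only an absolute constant, while linear programming loses a factor linear in the client count. Neither fact follows from the usual rounding theorems for hypergraph matching. Those theorems produce partial matchings. A compatible hypergraph must use every row, and with signed costs the leftover rows can cancel everything that was gained.

Our contributions are threefold. \textbf{First,} we prove that the identification width is equivalent to a distance from additivity, with constants independent of the numbers of clients and rows. \textbf{Second,} we determine the worst ratio between relaxed and true widths to be $\Theta(\min\{K,m\})$ for all $K\ge2$ and $m\ge3$. \textbf{Third,} we prove a dilated Birkhoff--von Neumann theorem for $K$-dimensional tensors with factor $K-1+o(1)$, which bounds each endpoint separately. Its constant is sharp for $K=3,4,5,6$ and infinitely many further client counts.

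\section{Related Work}

\paragraph{Identification and multidimensional assignment.}
The observation model and the two-client theorem are those of \citet{yan}, whose endpoint formula rests on the theorem of \citet{birkhoff}. \citet[Theorem~2.6]{ck} show that an axial assignment problem has constant objective exactly when its cost array is additive. (Side length two is an exception, discussed below.) That is the zero-width case of our first result. Fractional vertices of the relaxed polytope are studied by \citet{ll}. In multi-marginal transport they cause the failure of the Monge ansatz \citep{friesecke}, and \citet{ep} propose quantifying the resulting error for quadratic costs. We bound it for every cost on uniform marginals, on the scale of the advantage over a random solution \citep{hv}.

\paragraph{Hypergraph matching.}
For partial matchings with nonnegative weights, the relaxation on $K$-partite hypergraphs has integrality gap at most $K-1$, and truncated projective planes attain it \citep{fks,cl}. We use the edge ordering of \citet{cl} and the exponential clocks of \citet{aaz}. What we add is a concentrated version of the factor $K-1$ rounding, together with a completion whose law is entrywise at most nearly uniform. The best polynomial-time ratio for partial matchings is $(1/4+o(1))K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep{hm}, which sharpens the hardness result of \citet{lst}. We know of no earlier bound on the width ratio for perfect matchings with signed costs that is independent of $m$.

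\paragraph{Approximate additivity.}
\citet{kr} proved that a nearly additive set function is uniformly close to an additive one, with a constant independent of the ground set. We use the version of \citet{fft}. The set function in our problem is defined only on sets with equally many rows from each client, so their theorem does not apply directly. We reach it through an exchange inequality and an average over reflections.

\section{Identification with Any Number of Clients}

\subsection{Observation model}

The nodes of a hypergraph $\mathcal H$ are divided among $K\ge2$ clients. Each hyperedge has a support $A$, a type $r$ and a weight $\omega$. The target $\Phi_{q,\psi}(\mathcal H)$ is the sum over hyperedges of $\omega\sum_{S\in\binom Aq}\psi_{q,r}(S,X_S)$, where $\psi$ is an arbitrary real test function and $X_S$ denotes node features. Each client releases its nonempty hyperedge fragments as unordered rows, marked by the stratum $h=(r,\omega)$. We allow either of two release rules, with no further restriction on $\mathcal H$.
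\begin{enumerate}
\item[(A)] Rows carry a local or cross-client status. In stratum $h$, two designated clients are known to meet every cross-client hyperedge, and $m_h$ is their common number of cross rows. Other clients may miss any of these hyperedges. Only cross rows need to be joined.
\item[(B)] Status is withheld, and hyperedges may meet any set of clients. Here $m_h$ is a public upper bound on the number of hyperedges in the stratum, or the total number of its rows if no bound is given.
\end{enumerate}
For $K=2$, rule (A) is the hypothesis of \citet[Theorem~1]{yan}. For larger $K$ it includes the all-client strata of their hardness results.

Pad each client's table in stratum $h$ with empty rows to length $m_h$. A \emph{tuple} $e\in[m_h]^K$ is a set of $K$ rows, one per client. A \emph{matching} is a set of disjoint tuples, and it is \emph{perfect} if it covers all rows. The compatible hypergraphs are obtained by choosing a perfect matching in each stratum, merging the fragments in each tuple, and discarding empty results. Under (A), the designated clients ensure that each merged hyperedge has the right status.

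Let $A_e$ be the union of the fragments in $e$, and put
\[
C^h_e=\omega\sum_{\substack{S\in\binom{A_e}{q}\\ S\text{ meets at least two clients}}}\psi_{q,r}(S,X_S),
\qquad C^h(M)=\sum_{e\in M}C^h_e .
\]
Subsets within one client contribute a known amount $\Phi_{\rm obs}$. The identified set is therefore
\begin{equation}\label{eq:set}
\mathcal I_{q,\psi}=\Big\{\Phi_{\rm obs}+\sum_hC^h(M_h):\ M_h\text{ is a perfect matching in stratum }h\Big\}.
\end{equation}
Every real tensor occurs as a cost: take distinct singleton fragments, unit weights and $q=K$, and let $\psi$ list the entries. Endpoints and widths add over strata, so we fix one stratum and omit $h$.

\paragraph{Two-row strata.}
If $m=2$, a perfect matching consists of a tuple $e$ and its complement $\bar e$. In this case we always replace both $C_e$ and $C_{\bar e}$ by their average, which leaves \eqref{eq:set} unchanged. This normalization is necessary. The nonadditive tensor $C_e=e_1e_2e_3$ on $\{\pm1\}^3$ gives every perfect matching the value zero, while the relaxation below ranges over $[-2,2]$.

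\subsection{Multi-client compatibility sets}

Let $\mathbb M_{K,m}$ be the convex hull of the indicator tensors of perfect matchings. It lies in
\[
\mathbb B_{K,m}=\Big\{x\in\mathbb R_+^{[m]^K}:\ \sum_{e\ni v}x_e=1\text{ for every row }v\Big\},
\]
which is the Birkhoff polytope when $K=2$. Write $\phi^-,\phi^+$ for the minimum and maximum of $\langle C,\cdot\rangle$ on $\mathbb M_{K,m}$. These are the sharp endpoints. Write $\ell^-,\ell^+$ for the minimum and maximum on $\mathbb B_{K,m}$, and set
\[
W=\phi^+-\phi^-,\qquad \WLP=\ell^+-\ell^- .
\]
A uniformly random perfect matching has mean tensor $U$, with $U_e=m^{1-K}$, and mean cost $\mu=\langle C,U\rangle$. A tensor is \emph{additive} if it has the form $a_e=\sum_{v\in e}u_v$. We measure the distance from additivity by
\[
d(C)=\min_{a\text{ additive}}\ \max_{M}\ |C(M)-a(M)|,
\]
where $M$ ranges over \emph{all} matchings, from single tuples to perfect matchings.

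\begin{theorem}[Compatible target values for any number of clients]\label{thm:main}
Let $K\ge2$ and $m\ge1$, and let $C$ be any real cost tensor, normalized as above if $m=2$.
\begin{enumerate}
\item[(i)] The width and the distance from additivity satisfy
\[
\tfrac12W\le d(C)\le112\,W .
\]
\item[(ii)] The interval $[\ell^-,\ell^+]$ contains every compatible value, and
\[
W\le\WLP\le224\min\{K-1,m\}\,W .
\]
\item[(iii)] For $0<\varepsilon\le1$ and $m\ge m_0(K,\varepsilon)$, the factor $\kappa=K-1+\varepsilon$ satisfies
\begin{equation}\label{eq:dilation}
\mathbb B_{K,m}-U\subseteq\kappa\,(\mathbb M_{K,m}-U).
\end{equation}
In particular $\WLP\le\kappa W$, and
\begin{equation}\label{eq:endpoints}
\mu+\frac{\ell^+-\mu}{\kappa}\le\phi^+\le\ell^+,\qquad
\ell^-\le\phi^-\le\mu-\frac{\mu-\ell^-}{\kappa}.
\end{equation}
The same statements hold with $\kappa=K+\varepsilon$ for all $m\ge2(64K^4/\varepsilon)^8$.
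\end{enumerate}
\end{theorem}

Part (i) makes the point-identification criterion stable. A target is nearly identified exactly when one choice of row effects explains the cost of every partial linkage, with a small total error. The constant does not grow with the size of the linkage or with the number of clients. Already for $m=3$ this contains the Kalton--Roberts theorem up to its constant: for a nearly additive set function $g$ on $[K]$, take $C_e=g(\{k:e_k=1\})$.

Parts (ii) and (iii) extend the endpoint formula, whose exactness for two clients corresponds to $K-1=1$. The two linear programs have size polynomial in that of the cost tensor. They certify both an interval containing the target and a lower bound on its ambiguity. For example, under (iii) the two-point bound of \citet{yan} shows that every estimator has worst-case absolute risk at least $\WLP/(2\kappa)$. Appendix~\ref{app:stable} proves (i), Appendix~\ref{app:width} proves (ii), and Appendices~\ref{app:regular} and~\ref{app:complete} prove (iii).

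\subsection{Sharpness and computational boundary}

Known lower bounds for partial matchings transfer to identification widths, as Appendix~\ref{app:sharp} shows.

\begin{theorem}[Optimality of the factors]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For $K\ge2$ and $m\ge3$, the supremum of $\WLP/W$ over costs with $W>0$ is at least $\frac12\min\{K-1,m\}$. If $K-1$ is a prime power, this supremum tends to $K-1$ as $m\to\infty$.
\item[(ii)] For every $\varepsilon>0$ and every sufficiently large fixed $K$, no polynomial-time algorithm approximates $W$ within a factor $K/(4+\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Both parts of the two-client identification theorem persist for many clients. Distance from additivity determines the width up to an absolute constant. The Birkhoff relaxation determines it up to a factor of optimal order, which is asymptotically at most $K-1$. We have not optimized the constant $112$ or the thresholds on $m$, and the threshold for $K-1+\varepsilon$ is very large. The exact limiting ratio remains open when $K-1$ is not a prime power. Releases that hide small fragments, or that reveal status without two clients common to all cross-client hyperedges, are outside our model.

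\appendix
\section{Proofs}

Throughout, a vector evaluated on a set means the sum of its entries over that set.

\subsection{Stability of Point Identification}\label{app:stable}

An additive tensor has the same value on all perfect matchings, so $W\le2d(C)$. For $m=1$, parts (i) and (ii) of Theorem~\ref{thm:main} are trivial. For $m=2$, every normalized entry lies in $[\phi^-/2,\phi^+/2]$. A constant tensor then gives $d(C)\le W/2$, and $\WLP=W$ because points of $\mathbb B_{K,2}$ have total mass two. Assume from now on that $m\ge3$, and put $t=\lfloor m/3\rfloor$.

We use the following form of the Kalton--Roberts theorem \citep[Theorem~1.1]{fft}. Let $g$ be a real function on the subsets of a finite set $H$ such that
\[
|g(T)+g(T')-g(T\cup T')-g(T\cap T')|\le\epsilon\qquad\text{for all }T,T'\subseteq H.
\]
Then there are $z_0\in\mathbb R$ and $z\in\mathbb R^H$ with
\begin{equation}\label{eq:kr}
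|g(T)-z_0-z(T)|\le13\epsilon\qquad\text{for all }T\subseteq H.
\end{equation}

For a set $S$ of rows, let $S_k$ be its part at client $k$. Call $S$ \emph{balanced of level $j$} if $|S_k|=j$ for all $k$. For such a set, let $f(S)$ be the largest cost of a matching that covers exactly $S$. Two matchings that cover $S$ have a common extension to perfect matchings, so their costs differ by at most $W$. Hence, for any matching $M$ covering exactly $S$ and any disjoint balanced sets $A,B$,
\begin{equation}\label{eq:f}
0\le f(S)-C(M)\le W,\qquad 0\le f(A\cup B)-f(A)-f(B)\le W .
\end{equation}
The first lemma shows that the effect of exchanging rows hardly depends on the other rows present.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $A,A'$ be balanced of equal level, and let $B,B'$ be balanced of equal level at most $t$. If $\one_A-\one_{A'}=\one_B-\one_{B'}$, then
\[
|f(A)-f(A')-f(B)+f(B')|\le3W .
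\]
The bound is $2W$ if $A$ also has level at most $t$.
\end{lemma}

\begin{proof}
Put $P=A\setminus A'=B\setminus B'$ and $Q=A'\setminus A=B'\setminus B$, so that $|P_k|=|Q_k|\le t$. Suppose first that $A$ has level at most $t$. At client $k$, the sets $A,A',B,B'$ together use at most $2|P_k|+2(t-|P_k|)=2t$ rows. Since $m\ge3t$, there is a set $J$ disjoint from all four with $|J_k|=t-|P_k|$ for every $k$. The pairs $(A,J\cup Q)$ and $(A',J\cup P)$ partition the same set into balanced parts. By \eqref{eq:f},
\[
\big|f(A)-f(A')-\big(f(J\cup P)-f(J\cup Q)\big)\big|\le W .
\]
The same holds for $B,B'$, which gives the bound $2W$.

If $A$ has level $j>t$, choose a balanced $Z\subseteq A\cap A'$ of level $j-t$. This is possible because $|P_k|\le t$. Both $f(A)-f(A\setminus Z)$ and $f(A')-f(A'\setminus Z)$ lie in $[f(Z),f(Z)+W]$. Removing $Z$ thus changes $f(A)-f(A')$ by at most $W$, and the first case applies.
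\end{proof}

Label each client's rows by $\mathbb Z_m$. A permutation of $\mathbb Z_m$ then acts on all clients at once.

\begin{lemma}[Small involutions act almost additively]\label{lem:involution}
Let $\tau$ be a product of at most $t$ disjoint transpositions of $\mathbb Z_m$. There is a vector $u$ indexed by rows such that $|f(S)-f(\tau S)-u(S)|\le55W$ for every balanced $S$.
\end{lemma}

\begin{proof}
Choose one label from each transposition, and let $H$ be the set of all rows with a chosen label. For \emph{every} $T\subseteq H$, the set $B(T)=T\cup\tau(H\setminus T)$ is balanced, with level equal to the number of transpositions. Its indicator is an affine function of $\one_T$, so
\[
\one_{B(T\cup T')}-\one_{B(T)}=\one_{B(T')}-\one_{B(T\cap T')}.
\]
By Lemma~\ref{lem:exchange}, the function $g(T)=f(B(T))$ satisfies the hypothesis of \eqref{eq:kr} with $\epsilon=2W$. We obtain $z_0,z$ with $|g(T)-z_0-z(T)|\le26W$ for all $T$.

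Given a balanced $S$, take $T=S\cap H$ and $T'=\tau S\cap H$. Then
\[
\one_S-\one_{\tau S}=\one_{B(T)}-\one_{B(T')},
\]
because both sides equal $\one_T-\one_{T'}$ on $H$, change sign under $\tau$, and vanish on fixed rows. Lemma~\ref{lem:exchange} now gives
\[
|f(S)-f(\tau S)-z(T)+z(T')|\le3W+52W .
\]
Finally $z(T)-z(T')=u(S)$, where $u_v=z_v$ and $u_{\tau v}=-z_v$ for $v\in H$, and $u=0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $s\in\mathbb Z_m$, let $\sigma_s(i)=s-i$. This reflection consists of at most $\lfloor m/2\rfloor\le2t$ disjoint transpositions. Thus $\sigma_s=\tau_2\tau_1$ with $\tau_1,\tau_2$ as in Lemma~\ref{lem:involution}. Applying that lemma to $(\tau_1,S)$ and $(\tau_2,\tau_1S)$ gives a vector $u^s$, independent of $S$, with $|f(S)-f(\sigma_sS)-u^s(S)|\le110W$. If the matching $M$ covers exactly $S$, then \eqref{eq:f} yields
\begin{equation}\label{eq:reflect}
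|C(M)-C(\sigma_sM)-u^s(S)|\le111W .
\end{equation}
For each tuple $e$, the $m$ tuples $\sigma_se$ form a perfect matching. Its cost is within $W/2$ of $\bar\phi=(\phi^++\phi^-)/2$. Summing over $e\in M$ and using $|M|\le m$, we get
\[
\Big|\frac1m\sum_sC(\sigma_sM)-\frac{|M|}{m}\bar\phi\Big|\le\frac W2 .
\]
Now average \eqref{eq:reflect} over $s$. The additive tensor $a_e=m^{-1}\big(\bar\phi+\sum_su^s(e)\big)$ satisfies $|C(M)-a(M)|\le112W$ for every matching $M$.
\end{proof}

\subsection{Width of the Relaxation}\label{app:width}

Fix a vertex $x$ of $\mathbb B_{K,m}$ with support $E$. The incidence vectors of the tuples in $E$ are linearly independent. Each has equal coordinate sums at clients 1 and 2. A nonempty family $G\subseteq E$ therefore has fewer tuples than the number of rows it covers. It follows that $|E|\le Km$ and
\begin{equation}\label{eq:degree}
\sum_{v:\ \deg_G(v)\ge1}\big(\deg_G(v)-K\big)<0 .
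\end{equation}
Call a row \emph{low} in $G$ if its degree is between $1$ and $K-1$. By \eqref{eq:degree}, every nonempty $G$ has a low row.

A \emph{peeling round} simultaneously removes from $G$ all tuples $e$ with
\[
x(\{e'\in G:e'\cap e\ne\varnothing\})\le K-1 .
\]
Peeling is monotone: a subfamily leaves a subfamily of the survivors. The next lemma is the argument of \citet{cl} for the bound of \citet{fks}, written as a random process.

\begin{lemma}[Sequential rounding]\label{lem:peel}
In a peeling round, every low row loses a tuple. For each $G\subseteq E$, the process below gives a random matching $M(G)\subseteq G$ with $\Pr(e\in M(G))=x_e/(K-1)$ for all $e\in G$.
\end{lemma}

\begin{proof}
Let $e$ be a heaviest tuple through a low row. The tuples meeting $e$ have mass at most $(K-1)x_e+(K-1)(1-x_e)=K-1$, so $e$ is removed. Hence repeated peeling empties $G$.

Process the tuples in reverse order of removal, with any fixed tie-breaking. Give each tuple an independent coin. Accept $e$ if its coin shows heads and no previously accepted tuple meets it. The earlier tuples meeting $e$ have mass at most $K-1-x_e$. By induction and the union bound, none of them is accepted with probability at least $x_e/(K-1)$. The bias of the coin can thus be fixed in advance to give exactly this acceptance probability.
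\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The inclusion $\mathbb M_{K,m}\subseteq\mathbb B_{K,m}$ gives the containment and the lower bound. By part (i), there is an additive $a$ such that $R=C-a$ satisfies $|R(M)|\le112W$ for every matching. Since $\langle a,\cdot\rangle$ is constant on $\mathbb B_{K,m}$, the tensors $C$ and $R$ have the same relaxed width. At each vertex $x$,
\[
|\langle R,x\rangle|=(K-1)\,|\E R(M(E))|\le112(K-1)W .
\]
Also $|\langle R,x\rangle|\le112mW$, because single tuples are matchings and $x$ has total mass $m$.
\end{proof}

\subsection{Concentrated Partial Matchings}\label{app:regular}

To obtain the sharp constant we must control the rows left uncovered. Given a random matching $M$, let $\xi_v$ indicate that row $v$ is uncovered. Call $M$ \emph{$(\lambda,\eta)$-regular for $x$} if, with $p=1-\lambda$,
\begin{enumerate}
\item[(R1)] $\Pr(e\in M)\le\lambda x_e$ for every tuple $e$;
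\item[(R2)] $\E\xi_v\le p+\eta$ for every row $v$;
\item[(R3)] $\E\big|\sum_vb_v(\xi_v-p)\big|\le\eta m$ for every vector $b$ supported on one client with $\|b\|_\infty\le1$.
\end{enumerate}
Condition (R1) implies $\E\xi_v\ge p$. The process of Lemma~\ref{lem:peel} may have long chains of dependence, so it does not immediately give (R3). We first shorten these chains by discarding a small mass. Peeling outward from a sparse deleted set follows the idea behind measurable versions of Brooks' theorem \citep{cmt}.

\begin{lemma}[Bounded dependence]\label{lem:local}
For each $\delta>0$ there is a number $B=B(K,\delta)$ with the following property. Every vertex $x$ of $\mathbb B_{K,m}$ has a family $G\subseteq E$ with $x(E\setminus G)\le\delta m$, and a tie-breaking rule, such that each indicator $\one\{e\in M(G)\}$ is correlated with at most $B$ of these indicators.
\end{lemma}

\begin{proof}
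Fix an integer $L\ge K(K+3)/\delta$. Distances and components refer to the graph in which intersecting tuples are adjacent. We define four nested families.

First delete the tuples with $x_e<1/L$, which have mass at most $Km/L$. The remaining family $G_0$ has all row degrees at most $L$.

Next peel $G_0$ until at most $m/L$ rows are low, and call the survivors $G_1$. By Lemma~\ref{lem:peel}, each round performed removes at least $m/(KL)$ tuples. There are thus at most $K^2L$ rounds.

By \eqref{eq:degree}, $\sum_v(\deg_{G_1}(v)-K)_+\le Km/L$. Every integer $j>K$ satisfies $j\le(K+1)(j-K)$. Hence at most $K(K+1)m/L$ tuples of $G_1$ contain a row of degree above $K$. Delete them to obtain $G_2$, which has all degrees at most $K$.

Finally, in each component of $G_2$ with more than $L$ tuples, delete a maximal set of tuples at pairwise distances greater than $2L$. Their balls of radius $L$ are disjoint and each contains more than $L$ tuples. This deletes at most $Km/L$ tuples. Call the rest $G_3$.

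Every tuple of $G_3$ is within distance $2L$, in $G_3$, of a tuple containing a low row. For a small component of $G_2$, this follows from \eqref{eq:degree} applied to that component. For a large component, follow a shortest path to the deleted set. The last undeleted tuple on it has a row whose degree has dropped below $K$.

All tuples through a low row disappear within $K-1$ rounds. Each surviving neighbor of these tuples then has a low row, because all degrees are at most $K$. By induction on distance, $(2L+1)(K-1)$ rounds empty $G_3$.

Put $G=(G_0\setminus G_1)\cup G_3$. Since each $x_e\le1$, we have $x(E\setminus G)\le K(K+3)m/L\le\delta m$. By monotonicity, the survivors of $G$ after $K^2L$ rounds lie in $G\cap G_1=G_3$. So $T=K^2L+(2L+1)(K-1)$ rounds empty $G$.

The intersection graph of $G$ has maximum degree less than $KL$. Break ties within rounds according to a proper coloring with $KL$ colors. A path that is monotone in the processing order then has at most $TKL$ tuples. Acceptance of $e$ therefore depends only on coins within distance $TKL$ of $e$. Indicators at distance greater than $2TKL$ are independent, and the degree bound gives $B$.
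\end{proof}

The discarded mass may be concentrated on a few rows, and those rows may carry most of the cost. We repair them by using the unmodified process nearby. The boundary between the two processes is chosen by shifting, as in \citet{baker}.

\begin{lemma}[Regular matchings with factor $K-1$]\label{lem:regular}
For $\eta>0$ and $m\ge m_1(K,\eta)$, every vertex $x$ of $\mathbb B_{K,m}$ has a $(1/(K-1),\eta)$-regular matching.
\end{lemma}

\begin{proof}
Put $\lambda=1/(K-1)$. Fix an integer $J>K$, let $\delta=J^{-1}(KJ)^{-J-1}$, and take $G$ and $B$ from Lemma~\ref{lem:local}. Define sets of rows by
\begin{align*}
A_0&=\{v:\ x(\{e\in E\setminus G:v\in e\})>1/J\},\\
A_{j+1}&=\{v:\ x(\{e\in E:v\in e,\ e\cap A_j\ne\varnothing\})>1/J\}.
\end{align*}
Every row has total mass one, so $A_j\subseteq A_{j+1}$. Counting mass gives $|A_0|\le KJ\delta m$ and $|A_{j+1}|\le KJ|A_j|$. Thus $|A_J|\le m/J$.

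Independently draw $M(E)$, $M(G)$ and a uniform $j\in\{0,\ldots,J-1\}$. Call the tuples of $M(E)$ that meet $A_j$ \emph{inner}. Let $M$ consist of the inner tuples, together with the tuples of $M(G)$ that avoid both $A_j$ and all inner tuples. This is a matching. Given $j$, each tuple can enter from only one of the two processes, so (R1) holds.

For (R2), a row of $A_0$ is covered with probability exactly $\lambda$. Now fix $e\in G$ and condition on $j$. If $e$ meets $A_j$, it is chosen with probability $\lambda x_e$. If $e$ avoids $A_{j+1}$, each of its rows lies in an inner tuple with probability at most $1/J$. By independence, $e$ is then chosen with probability at least $(1-K/J)\lambda x_e$. At most one value of $j$ falls under neither case. Hence
\[
\Pr(e\in M)\ge\big(1-(K+1)/J\big)\lambda x_e .
\]
At a row outside $A_0$, the family $G$ has mass at least $1-1/J$. Therefore $\E\xi_v\le p+(K+2)/J$ for every row.

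For (R3), note that adding or removing a tuple changes $\sum_vb_v(\xi_v-p)$ by at most one. For the matching $M(G)$, this sum has mean at most $\delta m$ in absolute value, and variance at most $B|G|\le KBm$. The matchings $M$ and $M(G)$ differ in at most $(K+2)|A_J|$ tuples. Consequently
\[
\E\Big|\sum_vb_v(\xi_v-p)\Big|\le\delta m+\sqrt{KBm}+(K+2)m/J .
\]
Choose $J$ large in terms of $K$ and $\eta$, and then $m$ large.
\end{proof}

For the polynomial threshold we compute the covariances of the rounding of \citet{aaz}.

\begin{lemma}[Regular matchings with factor $K$]\label{lem:clock}
Every $x\in\mathbb B_{K,m}$ has a $(1/K,\sqrt{2/m})$-regular matching.
\end{lemma}

\begin{proof}
Give each tuple $e$ in the support an independent exponential clock of rate $x_e$. Let $N[e]$ be the family of tuples meeting $e$, including $e$, and put $\alpha_e=x(N[e])\in[1,K]$. Say that $e$ wins if it rings first in $N[e]$. Keep each winner independently with probability $\alpha_e/K$. The result is a matching with $\Pr(e\in M)=x_e/K$, so (R1) holds and $\E\xi_v=p$.

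Let $c_{ee'}=x(N[e]\cap N[e'])$. Disjoint tuples $e,e'$ can both win only if one of them rings first in $N[e]\cup N[e']$. By memorylessness, both win with probability
\[
\frac{x_ex_{e'}}{\alpha_e+\alpha_{e'}-c_{ee'}}\Big(\frac1{\alpha_e}+\frac1{\alpha_{e'}}\Big).
\]
Their membership indicators therefore have covariance
\[
\frac{x_ex_{e'}}{K^2}\cdot\frac{c_{ee'}}{\alpha_e+\alpha_{e'}-c_{ee'}}\in\Big[0,\frac{x_ex_{e'}c_{ee'}}{K^2}\Big].
\]
Distinct intersecting tuples have covariance $-x_ex_{e'}/K^2$ and $c_{ee'}\ge1$, so the same absolute bound holds. Moreover $\sum_{e'}x_{e'}c_{ee'}=\sum_{g\in N[e]}x_g\alpha_g\le K^2$. The sum in (R3) thus has mean zero and variance at most $\sum_e(x_e/K+x_e)\le2m$.
\end{proof}

\subsection{Completion and the Dilated Birkhoff Theorem}\label{app:complete}

A few tuples may lie among the uncovered rows much too often. We complete the matching while avoiding them. The tool is a switching argument of the kind used by \citet{dh}.

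\begin{lemma}[Nearly uniform perfect matchings]\label{lem:switch}
Suppose each client has $n\ge K$ rows and each row lies in at most $\beta$ forbidden tuples. Assume that
\[
D=(n-1)(n-2)\cdots(n-K+1)-K\beta>0 .
\]
Then some perfect matching avoids all forbidden tuples. A uniformly random such matching contains any given tuple with probability at most $1/D$.
\end{lemma}

\begin{proof}
Index clients by $\mathbb Z_K$. Let $N$ be a perfect matching containing $e^0$, and choose an ordered list of distinct further tuples $e^1,\ldots,e^{K-1}\in N$. Replace these $K$ tuples by $g^0,\ldots,g^{K-1}$, where $g^i$ takes its row at client $k$ from $e^{k-i}$. The result is again a perfect matching.

The tuple $g^i$ contains the row of $e^0$ at client $i$. It also contains one row of every listed tuple, so given $N$ it determines the list. At most $\beta$ lists therefore make $g^i$ forbidden, and at least $D$ lists create no forbidden tuple. Applying this to a forbidden $e^0$ shows that a perfect matching with the fewest forbidden tuples has none.

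For fixed $e^0$, the new matching determines each $g^i$, and hence the list and $N$. So each allowed matching containing $e^0$ produces at least $D$ allowed matchings, and no matching is produced twice.
\end{proof}

\begin{lemma}[Entrywise completion]\label{lem:complete}
Let $K\ge3$, $0<\lambda\le1/(K-1)$, $0<\gamma\le1/(32K^2)$ and $m\ge K/\gamma$. If $x\in\mathbb B_{K,m}$ has a $(\lambda,\gamma^4)$-regular matching, then some $y\in\mathbb M_{K,m}$ satisfies
\[
y\le\lambda x+(1-\lambda+32K^2\gamma)\,U\qquad\text{entrywise}.
\]
\end{lemma}

\begin{proof}
Put $p=1-\lambda$, so that $p^{K-1}\ge1/4$. Let $M$ be the regular matching and $n=m-|M|$. By (R3) and Markov's inequality, $n<(p-\gamma^2)m$ has probability at most $\gamma^2$. On that event, replace $M$ by the empty matching. Now $M$ is $(\lambda,2\gamma^2)$-regular and $n\ge(p-\gamma^2)m$ always.

Let $\pi_e$ be the probability that all rows of $e=(v_1,\ldots,v_K)$ are uncovered. Then
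\[
\pi_e-p^K=\sum_{k=1}^Kp^{K-k}\,\E\Big[(\xi_{v_k}-p)\prod_{l<k}\xi_{v_l}\Big].
\]
Fix $v_1$ and choose the other rows uniformly. The first term has absolute value at most $2\gamma^2$, by (R1) and (R2). For $k\ge2$, fix $v_1,\ldots,v_{k-1}$ and put $\zeta=\prod_{l<k}\xi_{v_l}$. For each row $w$ of client $k$, let $b_w$ be the sign of $\E[(\xi_w-p)\zeta]$. By (R3),
\[
\sum_w\big|\E[(\xi_w-p)\zeta]\big|=\E\Big[\zeta\sum_wb_w(\xi_w-p)\Big]\le2\gamma^2m .
\]
Thus the average of $|\pi_e-p^K|$ over tuples through $v_1$ is at most $2K\gamma^2$. Reordering the clients gives the same bound at every row.

Forbid the tuples with $\pi_e>p^K+\gamma$. Each row lies in at most $\beta=2K\gamma m^{K-1}$ of them. Given $M$, complete it by applying Lemma~\ref{lem:switch} to the uncovered rows. Since $n-K\ge(p-2\gamma)m$,
\[
\frac{D}{m^{K-1}}\ge(p-2\gamma)^{K-1}-2K^2\gamma\ge p^{K-1}-3K^2\gamma\ge\frac18 .
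\]
A forbidden tuple is never added. Any other tuple $e$ is added with probability at most
\[
\frac{p^K+\gamma}{p^{K-1}-3K^2\gamma}\,m^{1-K}\le\big(p+8(\gamma+3K^2\gamma)\big)U_e\le(p+32K^2\gamma)U_e .
\]
Let $y$ be the mean of the resulting perfect matching, and use (R1) for the tuples of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $K=2$, the two polytopes coincide by Birkhoff's theorem. Let $K\ge3$, and set
\[
\gamma=\frac{\varepsilon}{64K^4},\qquad \rho=32K^2\gamma=\frac{\varepsilon}{2K^2}.
\]
Let $x$ be a vertex attaining $\ell^+$. Lemma~\ref{lem:complete} applies with $\lambda=1/(K-1)$ for $m\ge m_0(K,\varepsilon)$, by Lemma~\ref{lem:regular}. It applies with $\lambda=1/K$ for $m\ge2\gamma^{-8}$, by Lemma~\ref{lem:clock}. In either case,
\[
x'=\rho^{-1}\big(\lambda x+(1-\lambda+\rho)U-y\big)
\]
is nonnegative and has mass one at every row, so $x'\in\mathbb B_{K,m}$. From $\lambda(x-U)=(y-U)+\rho(x'-U)$ we obtain
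\[
\lambda(\ell^+-\mu)\le(\phi^+-\mu)+\rho(\ell^+-\mu).
\]
Since $\lambda\ge1/K$ and $\rho\le\lambda/2$, we have $1/(\lambda-\rho)\le1/\lambda+2K^2\rho=\kappa$. Hence $\ell^+-\mu\le\kappa(\phi^+-\mu)$. This holds for every real $C$, so separation gives \eqref{eq:dilation}. Applying it to $C$ and $-C$ gives \eqref{eq:endpoints} and $\WLP\le\kappa W$.
\end{proof}

\subsection{Sharpness and Hardness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) For $K=2$ the ratio is one. Otherwise we use the standard truncated projective plane. Let $s\le\min\{K-1,m\}$ be a prime power, and label $s$ rows of each client by $\mathbb F_s$. Let $C$ be the indicator of the $s^2$ tuples
\[
\big((a+bi)_{i\in\mathbb F_s},\,b,\ldots,b\big),\qquad a,b\in\mathbb F_s,
\]
in which $b$ is repeated $K-s\ge1$ times. Any two of them meet, so $\phi^+=1$. Also $\mu=s^2/m^{K-1}\le s^2/3^s<1$, so $\phi^-=\ell^-=0$.

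Each labeled row lies in exactly $s$ of these tuples. Give each tuple mass $1/s$ and match the unlabeled rows arbitrarily. This shows $\ell^+\ge s$, and hence $\WLP/W\ge s$. A power of two can be chosen with $s\ge\frac12\min\{K-1,m\}$. If $K-1$ is a prime power, take $s=K-1$ for large $m$ and combine with Theorem~\ref{thm:main}(iii).

(ii) \citet[Theorem~1.5]{hm} give a randomized gap reduction showing that, for large fixed $K$, the maximum size of a $K$-dimensional matching is NP-hard to approximate within $K/(4+\varepsilon)$. Take an instance with $n$ elements in each part, add $n$ new rows to each part, and let $C$ indicate the listed tuples. Every matching extends to a perfect one, so $\phi^+$ is the optimum of the instance. Pairing the old rows of client 1 with the new rows of client 2, and conversely, puts a new row in every tuple. Thus $\phi^-=0$, and $W$ equals the optimum. For fixed $K$, the tensor has polynomial size.
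\end{proof}

\end{document}
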